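\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Pm}{\bar P}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\title{Scaling of the least dissipation of planar peristaltic pumps\\ transporting a small rigid disc in Stokes flow}
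\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, the least dissipation with which a planar peristaltic pump with inextensible walls can move a small rigid disc a prescribed distance in a prescribed time $T$. The problem was treated numerically by Bonnet, Liu, Veerapaneni and Zhu, whose optimized walls enclose the particle in a bolus. Take the wavelength, wave period and viscosity as units, fix the mean particle speed $0<U\le1$, and allow all smooth walls without self-intersections, overhangs included. For a channel area $A\le1$ and a disc radius $a$ small enough in terms of $A$ and $T$, we prove that the least mean power is comparable to
\[
 \min\Big\{1,\ \frac{AT}{\dist(T,\mathbb Z)},\ \frac1{\log_+\big(A/(T+a)\big)}\Big\},
\]
with constants depending only on $U$. The three terms are realized by a bolus, a meandering conveyor and a spiral wall. For such discs, a bolus is therefore optimal up to a constant factor when $T$ is a whole number of periods. It loses a factor of order $1/A$ as $A\to0$ for every other fixed $T$, and a logarithmically unbounded factor as $T,a\to0$ for every fixed $A$. Over whole periods and for $A\le1$, the mean power is at least an absolute constant times $U^2$, whatever the shapes of the walls and of the particle.
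\end{abstract}

\section{Introduction}

A wave traveling along the walls of a channel can move suspended particles without any imposed pressure difference. This mechanism, peristalsis, is widespread in physiology and is used in many pumping devices~\cite{JS}. At large enough amplitude the wave traps a recirculating bolus of fluid and carries it at the wave speed. Trapping was identified in lubrication theory by Shapiro, Jaffrin and Weinberg~\cite{SJW}; see~\cite{Jos} for a recent computational study. It is natural to ask whether a bolus is also the cheapest way to move a particle.

Walker and Shelley~\cite{WS}, and then Bonnet, Liu and Veerapaneni~\cite{BLV}, computed wall shapes that minimize the power loss at a given flow rate. Bonnet, Liu, Veerapaneni and Zhu~\cite{BLVZ} extended this approach to a rigid particle. They minimize the energy dissipated during a time $T$, for a given fluid volume and a given net displacement of the particle. Their optimized walls form a bolus, symmetric or nearly so, with the particle close to the center line. A gradient-based computation explores only part of the set of shapes, so it leaves open how much a different design could save. Bounds on dissipation are known for microswimmers~\cite{SS,NVG}, but they concern a body of given shape. We are not aware of an earlier bound for the problem of~\cite{BLVZ} that holds over all wall shapes.

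We make two contributions. The first is a lower bound valid for every smooth channel whose area is at most the squared wavelength, and for every particle. No restriction is placed on the slope, curvature or length of the walls, or on how closely the particle approaches them. The idea is that a material point of an inextensible wall returns to its initial position, in the fixed frame, after each period. We show, by means of a circulation estimate, that the particle must nearly do the same if the dissipation is small. Over whole periods this bounds the efficiency of all these pumps by one constant (Theorem~\ref{th:universal}).

The second is a set of three designs for a small disc which together attain the lower bound up to a constant factor (Theorem~\ref{th:law}). One is a symmetric bolus. The other two are asymmetric, have overhangs, and exploit the unfinished part of a period. They improve on every bolus by a factor that is unbounded in slender channels or for short times, and whose order we determine (Corollary~\ref{cor:gain}).

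Section~\ref{sc:formulation} sets up the problem and states the results. The lower bounds are derived in Section~\ref{sc:lower} and the designs are constructed in Section~\ref{sc:upper}. Section~\ref{sc:conclusions} draws conclusions, and the proofs of auxiliary results are collected in Appendix~\ref{app}.

\section{Problem formulation}\label{sc:formulation}

\subsection{Channel geometry and wall motion}

We use the model of~\cite{BLVZ}, scaled so that the wavelength, wave speed and viscosity equal $1$. The wave travels in the direction $\be_1$. We work in the wave frame, on the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$, and lift to the plane when measuring distances and displacements.

The walls $\Gamma^-$ (lower) and $\Gamma^+$ (upper) are disjoint smooth simple closed curves going once around the cylinder. They have lengths $\ell^\pm\ge1$ and bound the channel $\CC$. The unit tangent $\btau$ is oriented leftwards, meaning that one circuit produces the displacement $-\be_1$. Inextensibility gives the wall velocity $\ell^\pm\btau$ on $\Gamma^\pm$.

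The particle $\omega(t)\subset\CC$ is the closure of a smooth simply connected domain, and it moves rigidly. We describe the volume constraint by the channel area $A:=|\CC|$, which is the fluid volume plus $|\omega|$. \emph{Throughout, we assume $A\le1$.}

We write $\bx^\perp=(-x_2,x_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$, $\nabla^2$ for the Hessian, and $\|\cdot\|$ for the norm of $L^2(\CC)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Constants $c_U,C_U$ may depend on the mean speed $U$ defined below.

\subsection{Forward problem: variational formulation}

The fluid obeys the Stokes equations with periodic velocity and pressure, and it adheres to the walls and to the particle. The particle is free of net force and torque. Extend the velocity $\bu$ rigidly into $\omega(t)$. By the Helmholtz principle, $\bu$ minimizes $2\|\boldsymbol D[\bw]\|^2$, where $\boldsymbol D[\bw]$ is the strain rate, among the fields $\bw\in H^1(\CC;\mathbb R^2)$ that are rigid in $\omega(t)$ and satisfy
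\begin{equation}\label{adm}
 \operatorname{div}\bw=0\quad\text{in }\CC,\qquad \bw=\ell^\pm\btau\quad\text{on }\Gamma^\pm .
\end{equation}
The minimum is the dissipated power $P(t)$.

For a divergence-free field, $2|\boldsymbol D[\bw]|^2=|\nabla\bw|^2-2\det\nabla\bw$ and $(\curl\bw)^2=|\nabla\bw|^2+2\det\nabla\bw$. Under~\eqref{adm}, each wall contributes to $\int_\CC\det\nabla\bw=\frac12\int_{\partial\CC}(w_1\dd w_2-w_2\dd w_1)$ a multiple of the integral of its curvature $\kappa$. That integral vanishes, by the Gauss--Bonnet formula for the region between the wall and a distant horizontal circle. Hence~\eqref{adm} implies
\begin{equation}\label{energy}
 2\|\boldsymbol D[\bw]\|^2=\|\nabla\bw\|^2=\|\curl\bw\|^2 .
\end{equation}

\subsubsection*{The particle-free flow}
Let $\bu^0=\nabla^\perp\psi$ be the minimizer under~\eqref{adm} alone, and let $P_0=\|\nabla\bu^0\|^2$. This flow is steady, and $\psi$ is single-valued and constant on each wall. The Euler--Lagrange equation gives
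\begin{equation}\label{pyth}
 \|\nabla\bw\|^2=P_0+\|\nabla(\bw-\bu^0)\|^2\qquad\text{for every $\bw$ satisfying~\eqref{adm}.}
\end{equation}
In particular $P(t)\ge P_0$.

\subsection{Optimization problem and main results}

A pump is \emph{admissible} if the particle touches neither the walls nor its own periodic copies during $[0,T]$. Let $D$ be the horizontal displacement of the particle centroid in the wave frame, and let $J_{\rm W}=\int_0^TP\dd t$. The mean power and the mean particle speed in the fixed frame are
\[
 \Pm:=J_{\rm W}/T,\qquad U:=1+D/T .
\]
The problem of~\cite{BLVZ} is to minimize $\Pm$ for given $A,T,U$ and a given initial particle. Since the walls can be translated, the initial position of the particle relative to them is free. We denote by $P^\star$ the infimum for a disc of radius $a$, and set
\[
 \delta_T:=\dist(T,\mathbb Z),\qquad \Lambda:=\frac T{\delta_T}\in[1,\infty],\qquad
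 \Phi(A,T,a):=\min\Big\{1,\ A\Lambda,\ \frac1{\log_+\frac A{T+a}}\Big\},
\]
where $\log_+=\max(\log,0)$ and $1/0=\infty$.

\begin{theorem}\label{th:universal}
There are absolute constants $c,C_0>0$ such that an admissible pump with $A\le1$, carrying a particle of any shape, satisfies $\Pm\ge c\,U^2$ in each of the following cases:
\begin{enumerate}
\item[(i)] $T$ is an integer;
\item[(ii)] the particle-free flow has a stagnation point in the wave frame, as it does whenever it contains a recirculating bolus;
\item[(iii)] the channel is symmetric about a horizontal line, and the centroid belongs to the particle and starts on that line;
\item[(iv)] the particle contains a disc of radius $a$, and $a|U|\Lambda\ge C_0A$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:law}
There is an absolute constant $c_0>0$ such that the following holds for $A\le1$, $T>0$ and $0<U\le1$.
\begin{enumerate}
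\item[(a)] Every admissible pump with mean speed $U$ satisfies $\Pm\ge c_U\Phi(A,T,0)$, whatever the particle. For a disc of radius $a$, we have $P^\star\ge c_U\Phi(A,T,a)$.
\item[(b)] If $a\le c_0A$, then $P^\star\le C$, and this bound is achieved by a pump of the type in Theorem~\ref{th:universal}(iii).
\item[(c)] If $a(1+T)\Lambda\le c_0A$, then $P^\star\le C\,\Phi(A,T,a)$.
\end{enumerate}
\end{theorem}

Let $P^{\rm bol}$ be defined like $P^\star$, but using only pumps that satisfy (ii) or (iii). For $a\le c_0A$ the theorems give $cU^2\le P^{\rm bol}\le C$. Since $\Phi=1$ for integer $T$, we obtain the factor by which such designs can be improved.

\begin{corollary}\label{cor:gain}
Let $A\le1$ and $0<U\le1$. Assume $a\le c_0A$ if $T$ is an integer, and $a(1+T)\Lambda\le c_0A$ otherwise. Then, with $\Phi=\Phi(A,T,a)$,
\[
 c_U\Phi\le P^\star\le C\Phi,\qquad \frac{c_U}{\Phi}\le\frac{P^{\rm bol}}{P^\star}\le\frac{C_U}{\Phi}.
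\]
\end{corollary}

\begin{remark}
A size restriction is necessary in Theorem~\ref{th:law}(c). By Theorem~\ref{th:universal}(iv), the saving disappears once $a\ge C_UA/\Lambda$. For bounded $T$, the two thresholds on $a$ have the same order.
\end{remark}

\section{Lower bounds}\label{sc:lower}

We first collect estimates valid for all pumps (Sec.~\ref{sec:est}). We then compare the particle path with a streamline of $\bu^0$ (Sec.~\ref{sec:shadow}), bound the velocity on that streamline (Sec.~\ref{sec:stream}), and combine the results (Sec.~\ref{sec:lowerproof}). From now on $\ell:=\ell^-$.

\subsection{Velocity and circulation estimates}\label{sec:est}

\subsubsection*{Averages on circles}
Let $d=d(\bx)$ be the distance from $\bx\in\CC$ to the walls. We have $d<1$, because a unit disc contains a $1\times\sqrt3$ rectangle and $A\le1$. All discs below have radius at most $2$, so they cover each point of the cylinder a bounded number of times.

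Write $B_\rho=B(\bx,\rho)$, and let $\bar f(\rho)$ be the mean of a Lipschitz function $f$ on $\partial B_\rho$. The Cauchy--Schwarz inequality in polar coordinates gives
\begin{equation}\label{circles}
\begin{aligned}
 |\bar f(\rho')-\bar f(\rho)|&\le C\|\nabla f\|_{L^2(B_\rho)}&&\text{for all }\rho'\in[\rho/8,\rho],\\
 \osc_{\partial B_{\rho'}}f&\le C\|\nabla f\|_{L^2(B_\rho)}&&\text{for some }\rho'\in(\rho/2,\rho).
\end{aligned}
\end{equation}
The second line is the Courant--Lebesgue lemma.

Suppose that $f$ is constant on each wall, and extend it outside $\CC$ by these constants. Let $f_0$ be its value on a wall nearest to $\bx$. That wall meets every circle $\partial B_{\rho'}$ with $\rho'>d$. Applying~\eqref{circles} on $B_{2d}$ therefore yields
\begin{equation}\label{wallmean}
 |\bar f(\rho)-f_0|\le C\|\nabla f\|\qquad\text{for }d/4\le\rho\le d .
\end{equation}
Finally, the components of $\nabla\bu^0$ are biharmonic. The interior $L^2$--$L^\infty$ estimate for such functions and~\eqref{circles} give
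\begin{equation}\label{interior}
 \rho\sup_{B_{\rho/2}}|\nabla\bu^0|+|\bu^0(\bx)-\bar\bu^0(\rho)|\le C\|\nabla\bu^0\|_{L^2(B_\rho)}\qquad\text{for }\rho\le d .
\end{equation}

\subsubsection*{Three uniform estimates}
The following lemmas are proved in Appendices~\ref{app:speed}--\ref{app:circ}.

\begin{lemma}\label{lm:speed}
Everywhere in $\CC$, $\big|\,|\bu^0|-\ell\,\big|\le C\sqrt{P_0}$.
\end{lemma}

\begin{lemma}\label{lm:particle}
(a) Every material point $\bX(t)$ of the particle satisfies $|\dot\bX-\bu^0(\bX)|\le C\sqrt{P(t)}$.

(b) If the particle is a disc with center $\bX$ and radius $a$, and $4a\le\rho\le d(\bX)$, then
\[
 \sqrt{P(t)-P_0}+|\dot\bX-\bu^0(\bX)|\le C\,\frac a\rho\,\|\nabla\bu^0\|_{L^2(B(\bX,\rho))}.
\]
\end{lemma}

\begin{lemma}\label{lm:circ}
Let $\sigma$ be a closed piecewise $C^1$ curve in $\CC$, possibly self-intersecting, that winds $n\in\mathbb Z$ times leftwards around the cylinder. Then
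\[
 \Big|\oint_\sigma\bu^0\cdot\mathrm d\bx-n\ell^2\Big|\le\sqrt{P_0}\ \operatorname{length}(\sigma).
\]
\end{lemma}

\subsection{Particle motion in a weakly dissipative pump}\label{sec:shadow}

Call the pump \emph{weakly dissipative} if $\sqrt{P_0}\le\epsilon_0\ell$. Here $\epsilon_0>0$ is an absolute constant, chosen small enough for the absorption arguments of this subsection.

For such a pump, Lemma~\ref{lm:speed} gives $\ell/2\le|\nabla\psi|\le2\ell$. Thus $\psi$ has no critical point, and it increases from $0$ (say) on $\Gamma^-$ to some $Q>0$ on $\Gamma^+$. Each level set $\sigma_q=\{\psi=q\}$ is the image of $\Gamma^-$ under the normalized gradient flow of $\psi$. It is therefore a smooth simple closed curve, along which $\bu^0$ goes once around the cylinder leftwards.

Let $\lambda_q$ be the length of $\sigma_q$. Lemmas~\ref{lm:speed} and~\ref{lm:circ} give $|\ell\lambda_q-\ell^2|\le C\sqrt{P_0}\,\lambda_q$. For small $\epsilon_0$ it follows that $\lambda_q\asymp\ell$ and
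\begin{equation}\label{geom}
 \text{(a) }\ |\lambda_q-\ell|\le C\sqrt{P_0},\qquad
 \text{(b) }\ Q\asymp A,\qquad
 \text{(c) }\ d\asymp\frac{\min(\psi,Q-\psi)}{\ell}.
\end{equation}
Here (b) comes from the coarea formula $A=\int_0^Q\oint_{\sigma_q}|\bu^0|^{-1}\dd s\dd q$. For (c), join a point to the walls by a gradient line of $\psi$ (upper bound on $d$) or by a shortest segment (lower bound).

The next result is the main step. The displacement in the fixed frame is controlled by the dissipation, apart from what can be gained during the fraction $\delta_T$ of a period.

\begin{proposition}\label{pr:shadow}
In a weakly dissipative pump, every material point $\bX$ of the particle and every $q\in(0,Q)$ satisfy
\begin{equation}\label{shadow}
 |\bX(T)-\bX(0)+T\be_1|\le CT\sqrt{\Pm}+C\,\frac{|\psi(\bX(0))-q|}{\ell}+\delta_T\max_{\sigma_q}|\bu^0+\be_1| .
\end{equation}
\end{proposition}

\begin{proof}
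Put $R:=T\sqrt{\Pm}+|\psi(\bX(0))-q|/\ell$, so that $T\sqrt{P_0}\le\int_0^T\sqrt P\dd t\le R$. Lemmas~\ref{lm:speed} and~\ref{lm:particle}(a) give
\begin{equation}\label{along}
 \Big|\frac{\mathrm d}{\mathrm dt}\psi(\bX)\Big|+\big|\bu^0(\bX)\cdot\dot\bX-\ell^2\big|\le C\ell\sqrt{P(t)} .
\end{equation}
Hence $|\psi(\bX(T))-q|\le C\ell R$. In the plane, gradient lines of $\psi$ of length at most $CR$ therefore join $\bX(0)$ and $\bX(T)$ to points $\bY_0$ and $\bY_1$ of $\sigma_q$.

Let $n$ be an integer with $|T-n|=\delta_T$. Let $\bY(t)$ solve $\dot\bY=\bu^0(\bY)$ with $\bY(0)=\bY_0-n\be_1$. This trajectory covers the whole lift of $\sigma_q$, so $\bY(t_1)=\bY_1$ for some $t_1\in\mathbb R$. Consider the path
\[
 \bY_0\ \to\ \bX(0)\ \to\ \bX(T)\ \to\ \bY_1\ \to\ \bY_0-n\be_1 ,
\]
made of a gradient line, the particle path, a gradient line and an arc of $\sigma_q$. On the cylinder it is closed and winds $n$ times leftwards. Its length is at most $C(\ell T+R+\ell|t_1|)$.

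The gradient lines carry no circulation. The particle path contributes $\ell^2T+O(\ell R)$ by~\eqref{along}. The last arc contributes $-\int_0^{t_1}|\bu^0(\bY)|^2\dd t=-\ell^2t_1+O(\ell\sqrt{P_0}\,|t_1|)$. Applying Lemma~\ref{lm:circ} and dividing by $\ell$, we obtain
\[
 \ell\,|T-n-t_1|\le CR+C\sqrt{P_0}\,|t_1|\le CR+C\sqrt{P_0}\,\delta_T+C\epsilon_0\,\ell\,|T-n-t_1| .
\]
Since $\delta_T\le T$ and $\epsilon_0$ is small, $\ell|T-n-t_1|\le CR$. Thus $|\bY_1-\bY(T-n)|\le CR$. The claim now follows from
\[
 \bY(T-n)-\bY_0+T\be_1=\int_0^{T-n}\big(\bu^0(\bY)+\be_1\big)\dd t .\qedhere
\]
\end{proof}

\subsection{Velocity on a streamline}\label{sec:stream}

A simple closed curve going around the cylinder cannot be long without bending. The precise statement, proved in Appendix~\ref{app:curve}, is as follows.

\begin{lemma}\label{lm:curve}
Let a smooth simple closed curve of length $\lambda$ go once around the cylinder leftwards, and let $\BB:=\lambda\oint\kappa^2\dd s$. Then $|\lambda\btau+\be_1|\le3\sqrt\BB+16\BB$ along the curve.
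\end{lemma}

\begin{proposition}\label{pr:stream}
In a weakly dissipative pump, for every $q\in(0,Q)$,
\[
 \max_{\sigma_q}|\bu^0+\be_1|\le C\Big(\sqrt{\frac{P_0}A}+\frac{P_0}A\Big)+C\Big(P_0\log\frac{Q}{\min(q,Q-q)}\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
If $\kappa$ denotes the curvature of the streamlines, then $|\nabla\bu^0|\ge|\bu^0||\kappa|$. The coarea formula gives
\[
 P_0\ge\int_{Q/3}^{2Q/3}\oint_{\sigma_q}|\bu^0|\,\kappa^2\dd s\dd q .
\]
Since $|\bu^0|\asymp\lambda_q$ and $Q\asymp A$, some level $q_*\in[Q/3,2Q/3]$ has $\BB\le CP_0/A$. On $\sigma_{q_*}$ we have $|\bu^0-\lambda_{q_*}\btau|\le C\sqrt{P_0}$, by Lemma~\ref{lm:speed} and (\ref{geom}a). Lemma~\ref{lm:curve} and $A\le1$ then give
\[
 |\bu^0+\be_1|\le C\big(\sqrt{P_0/A}+P_0/A\big)\qquad\text{on }\sigma_{q_*}.
\]

Now follow a gradient line from a point of $\sigma_q$ to $\sigma_{q_*}$. Split it into the parts on which $2^{-j-1}Q<\min(\psi,Q-\psi)\le2^{-j}Q$. The number $N$ of nonempty parts is at most $C\log\big(Q/\min(q,Q-q)\big)$.

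Put $d_j=2^{-j}Q/\ell$. The $j$-th part has length at most $Cd_j$, and $d\asymp d_j$ on it by (\ref{geom}c). The discs $B(\bx,d(\bx)/2)$ centered on that part lie in a layer $L_j=\{cd_j\le d\le Cd_j\}$. By~\eqref{interior}, the variation of $\bu^0$ along the part is at most $C\|\nabla\bu^0\|_{L^2(L_j)}$. The layers have bounded overlap, so the total variation is at most $C\sqrt{NP_0}$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proofs of the lower bounds}\label{sec:lowerproof}

Since $D$ is an average over the particle, some material point $\bX$ satisfies
\[
 |\bX(T)-\bX(0)+T\be_1|\ge|U|T .
\]
If the centroid belongs to the particle, we take $\bX$ to be the centroid.

Suppose first that the pump is not weakly dissipative. Then $1\le\ell\le C\sqrt{P_0}$, and Lemmas~\ref{lm:speed} and~\ref{lm:particle}(a) give $|\dot\bX+\be_1|\le C\sqrt{P(t)}$. Hence $|U|\le C\sqrt{\Pm}$, which implies all the lower bounds because $\Phi\le1$. We may therefore assume that the pump is weakly dissipative.

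\begin{proof}[Proof of Theorem~\ref{th:universal}]
Case (ii) cannot occur, since $|\bu^0|\ge\ell/2$. In the other cases we use~\eqref{shadow} with $q=\psi(\bX(0))$, which gives
\[
 |U|\le C\sqrt{\Pm}+\Lambda^{-1}\max_{\sigma_q}|\bu^0+\be_1| .
\]
In case (i) the last term vanishes.

In case (iii), $\bu^0$ is symmetric by uniqueness, so $\sigma_q$ is the line of symmetry. On it $\bu^0=-|\bu^0|\be_1$, and $\lambda_q=1$. Then (\ref{geom}a) and Lemma~\ref{lm:speed} give $|\bu^0+\be_1|\le C\sqrt{P_0}$ on $\sigma_q$.

In case (iv), (\ref{geom}b,c) give $a\le\max d\le CA/\ell$. The last term is thus at most $3\ell/\Lambda\le CA/(a\Lambda)$, which is at most $|U|/2$ if $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}(a)]
By Theorem~\ref{th:universal}(i) we may assume $\Lambda<\infty$. Put $a=0$ for a general particle, so that $d(\bX(0))\ge a$ in both cases. Let $\eta\in(0,1]$ and $q_0=\min(\eta T\ell,Q/3)$. Let $q$ be the point of $[q_0,Q-q_0]$ nearest to $\psi(\bX(0))$.

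Then $|\psi(\bX(0))-q|\le\eta T\ell$. Also $\min(q,Q-q)\ge\max(q_0,ca\ell)$ by (\ref{geom}c). Since $Q\le CA$ and $\ell\ge1$,
\[
 \frac Q{\min(q,Q-q)}\le\max\Big\{3,\ \frac{CA}{\eta(T+a)}\Big\}.
\]
Propositions~\ref{pr:shadow} and~\ref{pr:stream}, with $P_0\le\Pm$ and $\Lambda\ge1$, now yield
\[
 U\le C\eta+C\sqrt{\Pm}\Big(1+\log\frac1\eta+\log_+\frac A{T+a}\Big)^{1/2}
 +C\Big(\sqrt{\frac{\Pm}{A\Lambda}}+\frac{\Pm}{A\Lambda}\Big).
\]
Choose $\eta$, depending only on $U$, so that $C\eta\le U/2$. If $\Pm\le\Phi$, the remaining terms are at most $C_U\sqrt{\Pm/\Phi}$. Hence $\Pm\ge c_U\Phi$.
\end{proof}

\section{Pump designs attaining the bounds}\label{sc:upper}

In this section the particle is a disc with center $\bX$ and radius $a$, and $0<U\le1$. Each design is a smooth one-parameter family of channels of area $A$, or of initial positions, in which the disc stays away from the walls. The disc velocity depends smoothly on its position and on the parameter, as one sees by pulling the Stokes problem back to a fixed domain. So $D$ is continuous in the parameter. We meet the constraint $D=(U-1)T\in(-T,0]$ exactly by the intermediate value theorem.

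We estimate $\bu^0$ through explicit smooth trial fields $\bu^*$ satisfying~\eqref{adm}. Put $\bzeta=\bu^0-\bu^*$, so that $P_0+\|\nabla\bzeta\|^2=\|\nabla\bu^*\|^2$ by~\eqref{pyth}. Suppose that $d(\bX)/4\le\rho\le d(\bX)$ and $4a\le\rho$. Then \eqref{wallmean} applied to $\bzeta$, together with \eqref{interior} and Lemma~\ref{lm:particle}(b), gives
\begin{equation}\label{trial}
 |\bzeta(\bX)|\le CE,\qquad \sqrt{P-P_0}+|\dot\bX-\bu^0(\bX)|\le C\,\frac a\rho\,E,\qquad
 E:=\|\nabla\bzeta\|+\rho\sup_{B(\bX,\rho)}|\nabla\bu^*| .
\end{equation}

\subsection{The bolus}

\begin{proposition}\label{pr:bolus}
If $a\le cA$, then for every $T>0$ the mean speed $U$ is attained with $\Pm\le C$ by a symmetric channel with the disc on its axis.
\end{proposition}

\begin{proof}
Consider channels $|x_2|<g(x_1)$ with $\min g=h$ and $|g'|+|gg''|+|g^2g'''|\le C$, so that $\ell\le C$. With $y=x_2/g$, set
\[
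 \psi^*=\ell hy+\frac\ell2\Big(\frac g{\sqrt{1+g'^2}}-h\Big)(y^3-y).
\]
On the walls, $\psi^*=\pm\ell h$ and $\partial_2\psi^*=\ell/\sqrt{1+g'^2}$. Hence $\nabla^\perp\psi^*$ satisfies~\eqref{adm}. Moreover $|\nabla^2\psi^*|\le C/g$, and $\nabla^2\psi^*=0$ almost everywhere on $\{g=h\}$. Therefore
\begin{equation}\label{bolus:energy}
 P_0\le C\,|\{x_1:g(x_1)>h\}|/h .
\end{equation}

Suppose also that $g=h$ on a set of measure at least $1/4$, and that $g=H$ for $|x_1|\le KH$, where $K\ge1$. We show in Appendix~\ref{app:recirc} that at some point of the axis
\begin{equation}\label{recirc}
 u^0_1\ge\frac\ell2-\frac{3h}{2H}\big(\ell+2\sqrt{hP_0}\big)-CK^{-3/2}\sqrt{P_0}.
\end{equation}
This is a quantitative form of the lubrication criterion for trapping~\cite{SJW}. We choose $g$ so that the right-hand side is at least $1/8$.

\emph{Small area.} Take $g=h+5h\,b(x_1/h)$ for $|x_1|\le1/2$, and $H=6h$. Here $0\le b\le1$, $b=1$ on $[-6K,6K]$, $b=0$ outside $[-6K-1,6K+1]$, and the derivatives of $b$ are bounded independently of $K$. By~\eqref{bolus:energy}, $P_0\le CK$. The right-hand side of~\eqref{recirc} is then at least $1/4-C\sqrt{hK}-C/K$. Fix $K$ large. There is an absolute $A_0>0$ such that, for $A\le A_0$, the area constraint determines $h\in[A/4,A/2]$ and this lower bound is at least $1/8$.

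\emph{Area $A_0\le A\le1$.} Fix two nonzero smooth periodic functions $b_1,b_2$ with values in $[0,1]$ and disjoint supports of total length at most $3/4$, with $b_1=1$ on $[-1/8,1/8]$. Take
\[
 g=h+(H-h)b_1+Mb_2,\qquad h=H^{3/2},\qquad K=1/(8H).
\]
For $H\le\min(A_0/2,1/8)$, the area constraint determines $M\in[0,C]$. Now $P_0\le C/h$, and the right-hand side of~\eqref{recirc} is at least $1/2-CH^{1/2}-CH^{3/4}$. Fix $H$ so small that this is at least $1/8$.

In both cases $h\ge cA$. The profiles $g_\alpha=(1-\alpha)A/2+\alpha g$, $0\le\alpha\le1$, enclose the area $A$ and satisfy $g_\alpha\ge h$. They have $P_0\le C$, by~\eqref{bolus:energy} applied to $g_\alpha$ and its own minimum. Start the disc at the point given by~\eqref{recirc}. It stays on the axis by symmetry. If $a/A$ is small, Lemma~\ref{lm:particle}(b) with $\rho=h$ gives $P(t)\le C$ and $|\dot\bX-\bu^0(\bX)|\le1/16$.

For $\alpha=1$, the coordinate $X_1$ solves a scalar autonomous equation with positive initial velocity, so $D>0$. For $\alpha=0$ the channel is straight and $D=-T$. An intermediate $\alpha$ gives the required displacement.
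\end{proof}

\subsection{The conveyor}

In a thin channel of constant width, both walls move at the same speed and the contents ride between them with little shear. A long tilted stretch of such a channel can produce the entire displacement during the unfinished part of a period.

\begin{proposition}\label{pr:conveyor}
If $A\Lambda\le c$ and $a(1+T)\Lambda\le cA$, then the mean speed $U$ is attained with $\Pm\le CA\Lambda$.
\end{proposition}

\begin{proof}
\emph{Geometry.} Start from a periodic meander that goes up along $x_1=0$ and down along $x_1=-1/2$, with the two equal legs joined by fixed smooth caps. Apply the shear $(x_1,x_2)\mapsto(x_1+x_2,x_2)$, which is a diffeomorphism of the cylinder. Varying the height, we obtain a simple closed curve $\bY(s)$, parametrized by arclength, of any length $\lambda\ge\lambda_0$.

This curve has two straight legs parallel to $(1,1)$, traversed in opposite directions. Each has length at least $2\lambda/5$ if $\lambda_0$ is large. The caps do not depend on $\lambda$, up to translation, and the curve has a tubular neighborhood whose radius is independent of $\lambda$.

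Take $\lambda=K\Lambda$ with $K=\max(12,\lambda_0)$, and $h=A/(2\lambda)$. By hypothesis, $\lambda A$, $A$ and $h$ are small. Use coordinates $\bx=\bY(s)+z\bn(s)$, where $\bn^\perp=\btau$, and let $\CC=\{|z|<h\}$. This channel has area $A$. Both walls have length $\lambda$, because the total curvature is zero.

\emph{Flow.} The field $\bu^*=\nabla^\perp(\lambda z)=\lambda\btau(s)$ satisfies~\eqref{adm}. Its derivatives vanish outside the caps, which have area at most $Ch$, and $|\nabla\bu^*|+|\Delta\bu^*|\le C\lambda$. Hence
\[
 P_0\le C\lambda^2h\le C\lambda A .
\]
By orthogonality and the Poincar\'e inequality across the channel,
\[
 \|\nabla\bzeta\|^2=-\int_\CC\nabla\bu^*:\nabla\bzeta=\int_\CC\Delta\bu^*\cdot\bzeta\le C\lambda h^{1/2}\cdot h\|\nabla\bzeta\| .
\]
Thus $\|\nabla\bzeta\|\le C\lambda h^{3/2}$. Normalize $\psi=0$ on $\Gamma^-$. The stream function $\psi-\lambda(z+h)$ of $\bzeta$ vanishes with its gradient on $\Gamma^-$. The Poincar\'e inequality and the embedding $H^2\subset L^\infty$, on pieces of channel of length $h$, give
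\begin{equation}\label{conv:psi}
 |\psi-\lambda(z+h)|\le Ch\|\nabla\bzeta\|\le C\lambda h^{5/2}.
\end{equation}

\emph{Particle motion.} Start the disc at $\bY(s_0)$, and let $(s(t),z(t))$ be the coordinates of its center. Let $m(s)=1+\sqrt h$ within arclength $1$ of the caps, and $m(s)=\sqrt h$ elsewhere. Then $\oint m\dd s\le C+\sqrt{\lambda A/2}\le C$.

As long as $|z|\le h/2$, estimate~\eqref{trial} applies with $\rho=h/2$ and $E\le C\lambda h\,m(s)\le CA$. It yields
\begin{equation}\label{conv:motion}
 |\dot\bX-\bu^0(\bX)|\le Ca\lambda\,m(s),\qquad |\dot s-\lambda|+|\dot z|\le CA,\qquad P(t)\le C\lambda A .
\end{equation}
For the middle bound we used $\dot z=\dot\bX\cdot\bn$ and $\dot s=(1+O(h))\,\dot\bX\cdot\btau$.

In particular $\lambda/2\le\dot s\le2\lambda$, so $\lambda\int_0^tm\dd t'\le C(1+T)$ for $t\le T$. Also $|\frac{\mathrm d}{\mathrm dt}\psi(\bX)|\le Ca\lambda^2m(s)$. Together with~\eqref{conv:psi}, this gives
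\[
 |z(t)|\le Ch^{5/2}+Ca(1+T)\le h/4,
\]
by the hypothesis on $a$. So the disc never reaches $|z|=h/2$, and~\eqref{conv:motion} holds on all of $[0,T]$. Consequently $\Pm\le CA\Lambda$ and
\[
 |D-G(s_0)|\le CAT\le T,\qquad G(s_0):=Y_1(s_0+\lambda T)-Y_1(s_0).
\]

\emph{Displacement.} Let $n$ be an integer with $|T-n|=\delta_T$, so that $0\le n\le2T$. Then
\[
 G(s_0)=-n+Y_1\big(s_0+\lambda(T-n)\big)-Y_1(s_0).
\]
The arc involved has length $\lambda\delta_T=KT\le\lambda/2$. By choosing $s_0$, we can place at least four fifths of it on either leg. Its horizontal increment can therefore have either sign, with magnitude at least $\big(\frac4{5\sqrt2}-\frac15\big)KT\ge4T$. Hence $D\ge T$ for one value of $s_0$ and $D\le-3T$ for another. An intermediate $s_0$ gives the required displacement.
\end{proof}

\begin{remark}
The conveyor has height at most $C\Lambda$. For a fixed non-integer $T$, all these channels therefore fit in one bounded hold-all domain, such as the one used in~\cite{BLVZ}.
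\end{remark}

\subsection{The spiral}

Over a short time it suffices to reverse the direction of a small piece of wall next to the particle. We do this with a slow logarithmic twist, a device familiar from the study of maps with small strain and large rotation~\cite{John}.

\begin{proposition}\label{pr:spiral}
If $T+a\le cA$, then the mean speed $U$ is attained with $\Pm\le C/\log\frac A{T+a}$.
\end{proposition}

\begin{proof}
Put $r_0=T+a$ and $N=\log\big(A/(64r_0)\big)$. By hypothesis $N$ is large and $N\ge\frac12\log(A/r_0)$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0\le\alpha\le\pi$, set
\[
 \theta(r)=\alpha\,\chi\Big(\frac1N\log\frac r{16r_0}\Big),\qquad \gamma(r)=\sqrt{1+r^2\theta'(r)^2}.
\]
Identify $\bx$ with $\xi=x_1+ix_2$ and write $r=|\xi|$. The map $\xi\mapsto\xi e^{i\theta(r)}$ preserves area and is the identity for $r\ge A/4$, so it defines a diffeomorphism of the cylinder. Let $\CC$ be the image of the straight channel $0<x_2<A$. Then $|\CC|=A$, $\ell^+=1$, and
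\[
 0\le\ell-1=2\int_0^{A/4}(\gamma-1)\dd r\le CA/N^2 .
\]

The function $\operatorname{Im}(\xi e^{-i\theta})$ is positive in $\CC$ and vanishes on $\Gamma^-$, where its gradient has length $\gamma$. Fix a smooth $k$ vanishing on $(-\infty,1/2]$ with $k'(1)=1$, and put
\[
 \psi^*=\ell\operatorname{Im}\big(\xi e^{-i\theta}/\gamma\big)+(1-\ell)A\,k(x_2/A).
\]
Then $\bu^*=\nabla^\perp\psi^*$ satisfies~\eqref{adm}.

The first two derivatives of $e^{-i\theta}/\gamma$ with respect to $\log r$ are $O(1/N)$. The Hessian of the first term of $\psi^*$ is thus $O(1/(Nr))$ for $16r_0<r<A/4$, and zero elsewhere. Hence
\[
 P_0+\|\nabla\bzeta\|^2=\|\nabla^2\psi^*\|^2\le\frac CN+\frac{C(\ell-1)^2}A\le\frac CN .
\]

Inside $r<16r_0$, the channel is a half-disc and $\bu^*$ is the constant $-\ell e^{i\alpha}$. Start the disc at $8r_0\,ie^{i\alpha}$. While its center remains within $2r_0$ of that point, $B(\bx,6r_0)$ with $\bx=\bX(t)$ lies in the half-disc, and $6r_0\le d(\bX)\le10r_0$. Estimate~\eqref{trial} with $\rho=6r_0$ gives
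\[
 P(t)\le C/N,\qquad |\dot\bX+e^{i\alpha}|\le C/\sqrt N\le1/2 .
\]
The center therefore moves by at most $3T/2<2r_0$, and these bounds hold on all of $[0,T]$. For $\alpha=\pi$ we get $D>0$. For $\alpha=0$ the channel is straight and $D=-T$. An intermediate $\alpha$ gives the required displacement.
\end{proof}

\subsection{Proofs of the upper bounds}

Theorem~\ref{th:law}(b) is Proposition~\ref{pr:bolus}. The hypothesis of (c) implies that of (b), so $P^\star\le C$. If $A\Lambda$ is below the threshold of Proposition~\ref{pr:conveyor}, that proposition gives $P^\star\le CA\Lambda$. Otherwise the same bound follows from $P^\star\le C$. Likewise, $P^\star\le C/\log_+\frac A{T+a}$ follows from Proposition~\ref{pr:spiral} when it applies, and from $P^\star\le C$ when it does not. This proves (c). \qed

\section{Conclusions}\label{sc:conclusions}

For small discs, channel areas $A\le1$ and a fixed mean speed $0<U\le1$, we have found the order of magnitude of the global optimum of the problem of~\cite{BLVZ}. The duration $T$ decides which design attains it. Over whole periods, no wall shape improves on a suitable bolus by more than a constant factor. For other durations, a particle can ride along with the wall material and gain its displacement before the wall completes its cycle. A computation aimed at sustained transport should therefore use a whole number of periods. One aimed at a single delivery should include asymmetric, overhanging channels among its initial shapes.

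We have not computed the constants. The results therefore neither confirm nor refute the global optimality of the particular shapes in~\cite{BLVZ}, which in our units have fluid volume about $0.31$ and durations about $0.16$ and $1.003$. We have also not determined the sharp dependence on $U$ as $U\to0$, or the order of $P^\star$ for radii between the thresholds of Theorems~\ref{th:law}(c) and~\ref{th:universal}(iv).

\begin{thebibliography}{9}
\bibitem{BLV} M. Bonnet, R. Liu and S. Veerapaneni, \emph{Shape optimization of Stokesian peristaltic pumps using boundary integral methods}, Adv. Comput. Math., 46 (2020), article 18.
\bibitem{BLVZ} M. Bonnet, R. Liu, S. Veerapaneni and H. Zhu, \emph{Shape optimization of peristaltic pumps transporting rigid particles in Stokes flow}, arXiv:2110.00702 (2021).
\bibitem{JS} M. Y. Jaffrin and A. H. Shapiro, \emph{Peristaltic pumping}, Annu. Rev. Fluid Mech., 3 (1971), pp. 13--37.
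\bibitem{John} F. John, \emph{Rotation and strain}, Comm. Pure Appl. Math., 14 (1961), pp. 391--413.
\bibitem{Jos} L. Josipovic, M. Reyes Munoz, F. Mendez Estrada, H. Wan, F. Shu and Y. Wang, \emph{From classical trapping to curvature-induced bolus formation in peristaltic wave-driven flows}, arXiv:2610.24219 (2026).
\bibitem{NVG} B. Nasouri, A. Vilfan and R. Golestanian, \emph{Minimum dissipation theorem for microswimmers}, Phys. Rev. Lett., 126 (2021), 034503.
\bibitem{SJW} A. H. Shapiro, M. Y. Jaffrin and S. L. Weinberg, \emph{Peristaltic pumping with long wavelengths at low Reynolds number}, J. Fluid Mech., 37 (1969), pp. 799--825.
\bibitem{SS} H. A. Stone and A. D. T. Samuel, \emph{Propulsion of microorganisms by surface distortions}, Phys. Rev. Lett., 77 (1996), pp. 4102--4104.
\bibitem{WS} S. W. Walker and M. J. Shelley, \emph{Shape optimization of peristaltic pumping}, J. Comput. Phys., 229 (2010), pp. 1260--1291.
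\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lm:speed}}\label{app:speed}

The function $f=|\bu^0|$ equals $\ell^\pm$ on $\Gamma^\pm$ and satisfies $|\nabla f|\le|\nabla\bu^0|$. By~\eqref{interior}, $|f(\bx)-\bar f(d/2)|\le C\sqrt{P_0}$. Then~\eqref{wallmean} gives $|f(\bx)-\ell^\pm|\le C\sqrt{P_0}$ whenever $\Gamma^\pm$ is a wall nearest to $\bx$. Since $\CC$ is connected, it contains a point equidistant from the two walls. Both estimates hold there, so $|\ell^+-\ell^-|\le C\sqrt{P_0}$, and the lemma follows.

\subsection{Proof of Lemma~\ref{lm:particle}}\label{app:particle}

Fix $t$ and put $\bv=\bu-\bu^0$, so that $\|\nabla\bv\|^2=P-P_0$. All circles are centered at $\bX$, and $d=d(\bX)$. Let $\omega$ be the copy of the particle that contains $\bX$, and set
\[
 r:=\min\Big\{\frac d4,\ \max_{\bx\in\omega}|\bx-\bX|\Big\}.
\]

\emph{Step 1: rigidity.} On $\omega$ we have $\bu=\dot\bX+\beta(\bx-\bX)^\perp$ for some $\beta\in\mathbb R$. Since $\omega$ is connected, it meets every circle of radius at most $r$. By~\eqref{circles}, there are points $\bx_1,\bx_2\in\omega$, at distances in $(r/8,r/4)$ and $(r/2,r)$ from $\bX$, such that $|\bu(\bx_i)-\bar\bu(r)|\le C\|\nabla\bu\|_{L^2(B_r)}$. As $|\bx_1-\bx_2|\ge r/4$, we get $|\beta|r\le C\|\nabla\bu\|_{L^2(B_r)}$. Hence
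\[
 |\dot\bX-\bar\bu(r)|\le C\|\nabla\bu\|_{L^2(B_r)} .
\]

\emph{Step 2: absence of net force.} We claim that $|\bar\bv(r)|\le C\|\nabla\bv\|$. If $r=d/4$, this is~\eqref{wallmean}. Otherwise $\omega\subset\overline{B_r}$, and we note that $B_{d/2}$ embeds in the cylinder.

Take $k\in C_c^\infty(r,d/2)$ with $\int k\rho^2\dd\rho=0$. There is a function $\chi(\rho)$, constant for $\rho\le r$ and zero near $d/2$, with $(\rho^3\chi')'=\rho^2k$. For a constant vector $\be$, let
\[
 \bphi=\nabla^\perp\big(\chi(|\bx-\bX|)\,(\bx-\bX)\cdot\be\big).
\]
This field is compactly supported in $B_{d/2}$ and constant on the particle, so it is an admissible variation for both $\bu$ and $\bu^0$. Its curl is $k(\rho)\,\bn\cdot\be$, where $\bn$ is the radial unit vector.

On each circle, $\operatorname{div}\bv=0$ gives $\partial_n\bv=(\curl\bv)\,\bn^\perp+\partial_s\bv^\perp$. Hence $2\pi\rho\,\bar\bv'(\rho)=\oint_{\partial B_\rho}(\curl\bv)\,\bn^\perp\dd s$, and
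\[
 0=\int_\CC\nabla\bv:\nabla\bphi=\int_\CC\curl\bv\,\curl\bphi=2\pi\int k(\rho)\,\rho\,\bar\bv'(\rho)\cdot\be^\perp\dd\rho .
\]
Since $k$ and $\be$ are arbitrary subject to $\int k\rho^2\dd\rho=0$, the function $\rho\,\bar\bv'$ is a constant vector times $\rho^2$. Thus $\bar\bv$ is an affine function of $\rho^2$ on $[r,d/2]$. Its values at $d/4$ and $d/2$ are bounded by~\eqref{wallmean}, which proves the claim.

\emph{Step 3: conclusion.} Steps 1 and 2, together with~\eqref{interior}, give
\begin{equation}\label{pointwise}
 |\dot\bX-\bu^0(\bX)|\le C\big(\|\nabla\bv\|+\|\nabla\bu^0\|_{L^2(B_r)}\big).
\end{equation}
This proves (a).

For (b), we have $r=a$. Let $M=\sup_{B_{2a}}|\nabla\bu^0|$, and let $\Pi$ be the affine Taylor polynomial of $\psi$ at $\bX$. Let $\chi_a$ be a cutoff at scale $a$, equal to $1$ on $B_a$ and supported in $B_{2a}$. The field $\bu^0-\nabla^\perp\big(\chi_a(\psi-\Pi)\big)$ satisfies~\eqref{adm} and is constant on the disc. Minimality of $\bu$ and~\eqref{pyth} give
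\[
 \|\nabla\bv\|\le\big\|\nabla^2\big(\chi_a(\psi-\Pi)\big)\big\|\le CaM .
\]
So the right-hand side of~\eqref{pointwise} is at most $CaM$. Finally, $M\le C\rho^{-1}\|\nabla\bu^0\|_{L^2(B_\rho)}$ by~\eqref{interior}.

\subsection{Proof of Lemma~\ref{lm:circ}}\label{app:circ}

By approximation we may assume that $\sigma$ is a polygon in general position. It splits at its self-crossings into simple closed loops. Length, circulation and winding number are additive, so it suffices to treat one simple loop, of length $\lambda$.

If the loop is contractible, it bounds a disc $S$ on the cylinder. This disc cannot contain a wall, so $S\subset\CC$. The isoperimetric inequality gives $|S|\le\lambda^2/(4\pi)$.

Otherwise the loop has winding number $\pm1$. Together with $\Gamma^-$ it bounds a region $S\subset\CC$, and $|S|\le A\le1\le\lambda^2$. The leftward circulation along $\Gamma^-$ is $\ell^2$.

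In both cases, Stokes' theorem and~\eqref{energy} bound the left-hand side of the lemma by $\int_S|\curl\bu^0|\le\sqrt{P_0}\,|S|^{1/2}\le\sqrt{P_0}\,\lambda$.

\subsection{Proof of Lemma~\ref{lm:curve}}\label{app:curve}

If $\oint\kappa^2\dd s\ge1/8$, then $\lambda\le8\BB$ and $|\lambda\btau+\be_1|\le2\lambda\le16\BB$.

Suppose now that $\oint\kappa^2\dd s<1/8$. Lift the curve to the plane and place a highest point on $x_1=0$. An arc of length $2$ covers the closed curve at most twice, so the tangent turns by at most $(2\cdot2/8)^{1/2}<\pi/4$ along it. The two arcs of length $2$ issuing from the highest point therefore contain a graph $x_2=f(x_1)$ over $[-1,1]$, with $|f'|\le1$ and with its maximum at $0$.

The function $f(x_1)-f(x_1-1)$ is nonnegative at $0$ and nonpositive at $1$, so it has a zero. Two points of the graph thus differ by $\be_1$. Since the curve is simple, the arc between them is one full period. Hence the whole curve is a graph, $\lambda\le\sqrt2$, and $\btau=-\be_1$ at the highest point. It follows that
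\[
 |\btau+\be_1|\le\oint|\kappa|\dd s\le\sqrt\BB,\qquad \lambda-1=\oint(1+\tau_1)\dd s\le\sqrt{2\BB}.
\]
Adding these bounds gives $|\lambda\btau+\be_1|\le3\sqrt\BB$.

\subsection{Proof of formula~\eqref{recirc}}\label{app:recirc}

By symmetry we may take $\psi$ odd in $x_2$. Let $q$ be its value on the upper wall. Where $g=h$, we have $\partial_2\psi=\ell$ on the wall, and so $q-\ell h=-\int_0^hx_2\,\partial_2^2\psi\dd x_2$. Squaring and integrating over a set of measure at least $1/4$ gives
\begin{equation}\label{flux}
 q\le\ell h+2h^{3/2}\sqrt{P_0}.
\end{equation}

Let $Z(y)=-\frac14y(1-|y|)^2$. Then $Z\in H^2_0(-1,1)$ and $Z''=\operatorname{sgn}y-\frac32y$. For $|x_1|\le KH$, integration by parts gives
\[
 \int_{-H}^H\partial_2^2\psi\;Z''(x_2/H)\dd x_2=2F(x_1),\qquad F(x_1):=u_1^0(x_1,0)-\frac\ell2+\frac{3q}{2H}.
\]

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\int\chi=1$, and put $\phi=H\chi\big(x_1/(KH)\big)Z(x_2/H)$. The field $\nabla^\perp\phi$ is an admissible variation of $\bu^0$, so $\int_\CC\nabla^2\psi:\nabla^2\phi=0$. The term containing $\partial_2^2\phi$ equals $2K\langle F\rangle$, where $\langle F\rangle$ is the mean of $F$ with weight $\chi\big(x_1/(KH)\big)$. The other second derivatives of $\phi$ have $L^2$ norm at most $CK^{-1/2}$. Hence $|\langle F\rangle|\le CK^{-3/2}\sqrt{P_0}$. At some point $F\ge\langle F\rangle$, and~\eqref{flux} then gives~\eqref{recirc}.

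\end{document}
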